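# Finite VC Dimension Does Not Suffice for Learning from Positive Data and Negative Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner draws random positive examples of a language and submits conjectures to a teacher, who returns a negative counterexample whenever a conjecture is not a subset of the language. The learner has to find a subset that covers most of the positive data. For iterative learning in the limit, Jain and Kinber showed that such counterexamples can replace complete negative data, and that arbitrary counterexamples are as useful as least ones. We show that both conclusions fail when the numbers of examples and queries must be bounded in advance. There is an indexed family of VC dimension at most 4 for which no bounded number of examples and queries suffices to cover even one percent of the data. This holds for all of Angluin's types of queries, against a teacher who never sees the examples and remembers only one earlier counterexample. In contrast, $O(d^2)$ least counterexamples suffice for every class of VC dimension $d$.

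## 1 Introduction

In Gold's model [Gol67], a learner reads the positive examples of a language and has to converge to a grammar for it. No positive example refutes a conjecture that is too large, and so many simple classes are not learnable. Complete negative data remove this obstacle, but they are rarely available. Angluin's *subset queries* [Ang88] are a more modest source of negative information. A teacher checks whether a conjecture is contained in the target and, if it is not, exhibits an offending element.

Jain and Kinber [JK04, JK07] studied learners that receive positive data together with these counterexamples. For iterative learners, they proved that counterexamples can replace complete negative data, that arbitrary counterexamples are as useful as least ones, and that every indexed family is learnable [JK07, Theorems 27, 14 and 31]. The appeal of their model is that it asks little of the teacher. The theorems, however, only say that it asks finitely much. For instance, their learner finds a least counterexample by asking a separate query for each number up to it.

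We ask whether the amount of interaction can be bounded in advance. The usual setting for such a question is that of Valiant [Val84]. Positive examples are drawn from an unknown distribution, and the learner must cover most of them without overgeneralizing. When random examples of both signs are given, and errors of both signs are tolerated, the learnable classes are those of finite VC dimension [BEHW89]. Our question is therefore the following.

> Can every class of finite VC dimension be learned from a bounded number of positive examples and subset queries?

Without queries the answer is negative, since the closure of the class under intersections must have finite dimension [Nat87]. Hanneke, Mehrotra, Velegkas and Zampetakis [HMVZ26] characterized the model with membership queries, and placed it strictly between positive-only and PAC learning. Subset queries are much stronger, as they produce a negative example however rare such examples are. They suffice for every class with a finite mistake bound [Lit88]. Moreover, the standard obstacle to learning from adversarial counterexamples, binary search over thresholds, is harmless here: thresholds need no counterexamples at all.

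The closest related work concerns prediction with adversarially injected examples. Finite VC dimension suffices there if the distribution is known [GHMS23]. For unknown distributions, lower bounds come from injections that imitate genuine examples [EG26, YB26, BEG+26]. Yu and Blanchard [YB26] point out that an adaptive adversary can also disturb the learner's estimates. We too use imitation. The additional difficulty is that our learner dictates the set from which each counterexample must come. Random and least counterexamples to equivalence queries are studied in [BLM+26].

Section 2 gives the definitions. Section 3 contains our main result: the answer to the question is negative, even in VC dimension 4, and even if the learner only has to cover a small fixed fraction of the data. The result is unconditional and puts no restriction on the conjectures. The proof rests on a general lemma that makes prescribed tuples of examples statistically indistinguishable while controlling how the possible targets intersect.

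Section 4 shows that the failure is due to the memory of the teacher. If the teacher returns least counterexamples, or has a bounded number of bits of memory, then every class of VC dimension $d$ is learnable with $O(d^2)$ queries. Thus least counterexamples are strictly stronger than arbitrary ones.

## 2 Preliminaries

### 2.1 Notation

Languages are subsets of $N=\{0,1,2,\ldots\}$. An *indexed family* is a class of languages with an enumeration in which membership is uniformly decidable. We write $|T|$ for the cardinality of $T$, and $g|_T$ for the restriction of a map $g$ to $T$. A composition of partial maps is defined wherever it can be evaluated.

The *traces* of a family of sets on $T$ are the intersections of its members with $T$. The family *shatters* $T$ if every subset of $T$ is a trace. Its *VC dimension* is the supremum of the sizes of the shattered finite sets. The *dual dimension* of a class $\mathcal L$ is the VC dimension of the family of sets $\{L\in\mathcal L\mid y\in L\}$, $y\in N$.

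### 2.2 Classical Results

Let $\mathbf{InfPac}$ denote the collection of classes that are PAC learnable from labelled random examples, the statistical counterpart of an informant. These are exactly the classes of finite VC dimension [BEHW89]. The following facts are needed only in Section 4.

**Proposition 1** *(a) [Sau72] A family of VC dimension at most $d$ has at most $(k+1)^d$ traces on $k$ points, and at most $(ek/d)^d$ if $k\ge d\ge 1$.*

*(b) [Ass83] A class of VC dimension $d$ has dual dimension less than $2^{d+1}$.*

*(c) [AST93] Suppose a family of events in a countable probability space has at most $\Pi$ traces on any $2n$ points, and $n$ points are drawn independently. Except with probability $4\Pi e^{-\varepsilon n/8}$, every event of the family with probability greater than $2\varepsilon$ contains more than $\varepsilon n$ of the points.*

Part (c) is Vapnik's relative deviation inequality with deviation $\sqrt{\varepsilon/2}$.

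### 2.3 Learning with Negative Counterexamples

**Definition 2** A *query* is a set $H\subseteq N$. A *teacher for $L$* answers $H$ with $\#$ if $H\subseteq L$, and with an element of $H-L$ otherwise. The answer may depend on the earlier queries.

A learner reads examples and asks queries adaptively. It may be randomized and need not be computable. We regard its last query as its output. It has *budget $m$* if it always reads at most $m$ examples and asks at most $m$ queries.

**Definition 3** (a) A learner *$(\varepsilon,\delta)$-learns $L$ from a teacher* if the following holds for every distribution $\mu$ with $\mu(L)=1$. When the examples are drawn independently from $\mu$, then with probability at least $1-\delta$ the output $H$ satisfies $H\subseteq L$ and $\mu(H)\ge 1-\varepsilon$.

(b) $\mathcal L\in\mathbf{NCPac}$ iff, for all $\varepsilon,\delta\in(0,1)$, some learner with a finite budget $(\varepsilon,\delta)$-learns every $L\in\mathcal L$ from every teacher for $L$.

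(c) $\mathbf{LNCPac}$ is defined in the same way, using only the teacher that returns $\min(H-L)$.

Clearly $\mathbf{NCPac}\subseteq\mathbf{LNCPac}$.

## 3 Comparison With Learning from Labelled Examples

Our main result shows that arbitrary counterexamples do not make every class of finite VC dimension learnable.

**Theorem 4** *There is an indexed family $\mathcal L$ of cofinite languages, of VC dimension at most $4$, with the following property. For every $m\ge2$ and every learner with budget $m$, there are $L\in\mathcal L$, a distribution $\mu$ on $L$, and a teacher for $L$ such that, with probability at least $1-1/m$, every query $H\subseteq L$ asked by the learner has $\mu(H)\le 1/m$.*

*Each answer of this teacher depends only on the current query and on one stored earlier counterexample.*

**Corollary 5** $\mathbf{InfPac}-\mathbf{NCPac}\neq\emptyset$. *Moreover, the family $\mathcal L$ is not $(\varepsilon,\delta)$-learnable with a finite budget for any $\varepsilon,\delta<1$.*

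The idea is as follows. The teacher wants negative examples that, given everything the learner has seen, are distributed like unseen positive examples. Every conjecture that generalizes will contain one of them. The target is fixed beforehand, so it must have such imitators ready for every possible dialogue. They form a tree.

The learner can now attack by asking for a negative example from another branch of the tree. So each negative example needs imitators on the current branch, and these need imitators in turn. We cut this process off at a secret generation, which the learner can locate only by binary search.

It remains to realize all these imitations in a class of small VC dimension. The next lemma is the tool for this. It is an approximate relative of the extension theorems for partial automorphisms [Hru92, HL00] and of the covering theorem of [ABO22]. Representing points as sets with prescribed intersections, as in Step 1, follows the proof of Hrushovski's theorem in [HL00]. None of these results is used in the proof.

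**Lemma 6** *Let $A$ be a finite set with $|A|\ge2$. Let $\Psi$ be a set of partial injections from $A$ to $A$ that is closed under composition and inverse, and contains the identity maps on $A$ and on all singletons. For every $\eta\in(0,1)$, there are a finite set $X$ and a nonempty finite list $\mathcal G$ of injections $A\to X$ such that:*

*(a) If $g$ is drawn uniformly from $\mathcal G$ and $\psi\in\Psi$, then the distributions of $g|_{\operatorname{dom}\psi}$ and $g\circ\psi$ are within total variation distance $\eta$.*

*(b) For all $g,g'\in\mathcal G$, the partial map $g'^{-1}\circ g$ belongs to $\Psi$.*

PROOF. Call a set *closed* if it is the domain of a member of $\Psi$. The identity on a closed set has the form $\psi^{-1}\circ\psi$, so it belongs to $\Psi$. Hence intersections of closed sets are closed, $\emptyset$ is closed, and each $\psi$ maps closed subsets of its domain to closed sets. Let $\operatorname{cl}(T)$ be the least closed set containing $T$. For $T\subseteq\operatorname{dom}\psi$ we then have $\operatorname{cl}(\psi(T))=\psi(\operatorname{cl}(T))$.

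*Step 1: A family satisfying (a) exactly.* Let $n=|A|$. Define weights of closed sets, by downward induction, so that
$$\sum_{D'\supseteq D,\ D'\text{ closed}} w(D')=2^{n(n-|D|)}.$$
A closed set $D$ has fewer than $2^n$ closed proper supersets, each of weight at most $2^{n(n-|D|-1)}$. So every $w(D)$ is a positive integer. Let
$$\Omega=\{(D,i)\mid D\text{ closed},\ 1\le i\le w(D)\},\qquad \Omega_T=\{(D,i)\in\Omega\mid T\not\subseteq D\}.$$
Write $\Omega_a$ for $\Omega_{\{a\}}$, so that $\Omega_T=\bigcup_{a\in T}\Omega_a$. The definitions give:

(i) $\Omega_T=\Omega_{\operatorname{cl}(T)}$ and $|\Omega-\Omega_T|=2^{n(n-|\operatorname{cl}(T)|)}$.

(ii) If $C$ is closed and $T\not\subseteq C$, then $(C,1)\in\Omega_T-\Omega_C$.

By (i), $|\Omega_T|=|\Omega_{\psi(T)}|$ for all $T\subseteq\operatorname{dom}\psi$. By inclusion and exclusion, corresponding regions in the Venn diagrams of $(\Omega_a)_{a\in\operatorname{dom}\psi}$ and $(\Omega_{\psi(a)})_{a\in\operatorname{dom}\psi}$ have equal sizes. Thus some permutation of $\Omega$ carries $\Omega_a$ onto $\Omega_{\psi(a)}$ for all $a\in\operatorname{dom}\psi$.

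Let $q\ge 2|\Omega|$, and let $X$ be the power set of $\{1,\ldots,q\}$. For an injection $\xi:\Omega\to\{1,\ldots,q\}$, put $g_\xi(a)=\xi(\Omega_a)$. Singletons are closed, so $g_\xi$ is injective by (ii). The permutation just found shows:

(iii) For uniformly random $\xi$, the maps $g_\xi|_{\operatorname{dom}\psi}$ and $g_\xi\circ\psi$ have the same distribution.

*Step 2: Thinning the family to obtain (b).* A *chart* is a map $g_\xi|_C$ with $C$ closed. Its *support* is the union of its values, namely $\xi(\Omega_C)$. Charts $f,f'$ are *equivalent* if $f=f'\circ\psi$ for some $\psi\in\Psi$ with domain $\operatorname{dom}f$ and range $\operatorname{dom}f'$. Equivalent charts have the same support.

For each possible support $Y$, independently, pick uniformly one equivalence class of charts with support $Y$. Call its members *chosen*. The number of classes depends only on $|Y|$. So the probability $p_D>0$ that $g_\xi|_D$ is chosen depends only on $|\Omega_D|$, and not on $\xi$ or $q$. For fixed $\xi$, these events are independent as $D$ ranges over the closed sets, since their supports differ by (ii).

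Let $\mathcal G$ list the maps $g_\xi$ for those $\xi$ all of whose charts $g_\xi|_D$ are chosen. Take $g,g'\in\mathcal G$, and let $T$ and $T'$ be the domain and range of $g'^{-1}\circ g$. Since $g(T)=g'(T')$, the charts $g|_{\operatorname{cl}(T)}$ and $g'|_{\operatorname{cl}(T')}$ have the same support, by (i). Both are chosen, so $g|_{\operatorname{cl}(T)}=g'\circ\psi$ for some $\psi\in\Psi$ with domain $\operatorname{cl}(T)$. Hence $\operatorname{cl}(T)=T$ and $g'^{-1}\circ g=\psi$. This proves (b).

*Step 3: The thinning almost preserves (iii).* Let $I_D(\xi)=1/p_D$ if $g_\xi|_D$ is chosen, and $I_D(\xi)=0$ otherwise. For closed $C$, let $\rho_C=\prod_{D\subseteq C}I_D$, where $D$ ranges over closed sets. Note that $\rho_C(\xi)$ depends only on the chart $g_\xi|_C$.

Fix $C$ and an injection $\zeta:\Omega_C\to\{1,\ldots,q\}$. The average of $\rho_A(\xi)$ over the extensions $\xi$ of $\zeta$ is $\rho_C(\zeta)Z_\zeta$, where $Z_\zeta$ is the average of $\prod_{D\not\subseteq C}I_D(\xi)$. With respect to the random choices of Step 2, both $\rho_C(\zeta)$ and $Z_\zeta$ have mean $1$. They are independent: the first involves only supports contained in the range of $\zeta$, and by (ii) the second involves none of those.

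Two independent uniform extensions of $\zeta$ have disjoint images of $\Omega-\Omega_C$ with probability $1-O(1/q)$. In that case their two products involve different supports, again by (ii), and are independent. The products are bounded independently of $q$. Hence $Z_\zeta$ has variance $O(1/q)$, and
$$\Delta_C=\mathbb E_\zeta\big[\rho_C(\zeta)\,|Z_\zeta-1|\big]$$
has expectation $O(q^{-1/2})$. Fix $q$ and the choices so that $\Delta_C\le\eta/4$ for every closed $C$.

Since $\rho_\emptyset=1$, we get $|\mathbb E_\xi\rho_A-1|\le\eta/4$. In particular $\mathcal G$ is nonempty. Drawing from $\mathcal G$ amounts to drawing $\xi$ with density $\rho_A/\mathbb E_\xi\rho_A$, which is within $\eta/4$ of $\rho_A$ in the $L^1$ norm. So the distribution of $g|_C$ is within $L^1$ distance $\eta/2$ of the measure
$$\lambda_C(f)=\Pr_\xi[g_\xi|_C=f]\,\rho_C(f).$$
Suppose $\psi$ has domain $C$ and range $C'$. It matches the closed subsets of $C$ with those of $C'$ and preserves $p_D$, and equivalent charts are chosen together. With (iii), this gives $\lambda_C(f'\circ\psi)=\lambda_{C'}(f')$ for all $f'$. Part (a) follows. ∎

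We now define the tree of imitators. Fix $m\ge2$, let $R=m2^{m+2}$, and let $S$ be a set of $m^3$ symbols. These will name the positive examples. Further symbols, called *nodes*, will name the negative ones.

**Definition 7** Nodes are created one at a time. Each node $u$ has a set $\operatorname{past}(u)$ of earlier symbols and an earlier symbol $\operatorname{model}(u)\notin\operatorname{past}(u)$. A *history* is a set of the form $S'$ or $S'\cup\operatorname{past}(u)\cup\{u\}$, where $S'\subseteq S$ and $u$ is a node.

Let $A_0=S$. For $j<R$, let $K_j=R\cdot4^{(m+1)|A_j|}$. For every history $U\subseteq A_j$ and every $a\in A_j-U$, create new nodes $u_1,\ldots,u_{K_j}$ with
$$\operatorname{past}(u_k)=U\cup\{u_1,\ldots,u_{k-1}\},\qquad \operatorname{model}(u_k)=a.$$
These are the *imitators of $a$ over $U$* in generation $j+1$. Let $A_{j+1}$ consist of $A_j$ and all the new nodes. Put $O_j=A_j-S$.

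For nodes, write $v\prec u$ if $v\in\operatorname{past}(u)$. Every set $\operatorname{past}(u)$ is a history. By induction, a history contains the past of each of its nodes, and its nodes are linearly ordered by $\prec$. In particular $\prec$ is a strict partial order.

Let $\psi_u$ be the map with domain $\operatorname{past}(u)\cup\{u\}$ that fixes $\operatorname{past}(u)$ pointwise and sends $u$ to $\operatorname{model}(u)$. Let $\Psi$ be generated, under composition and inverse, by these maps and the identities on $A_R$ and on its singletons. Apply Lemma 6 with $A=A_R$ and $\eta=1/K_{R-1}$, obtaining $X_m$ and $\mathcal G_m$.

Properties (a) and (b) are decidable, so $X_m$ and $\mathcal G_m$ can be found by search. Identify $X_2,X_3,\ldots$ with consecutive disjoint intervals of $N$. Then
$$\mathcal L=\{N-g(O_J)\mid m\ge2,\ g\in\mathcal G_m,\ 1\le J\le R\}$$
is an indexed family of cofinite languages. Here $R$ and $O_J$ are those defined for $m$.

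The next lemma says that repeated imitation cannot move the lower part of a branch.

**Lemma 8** *Let $x,y,z$ be distinct nodes with $x\prec y$ and $z\not\prec x$. If $\psi\in\Psi$ is defined on all three, then it is defined on, and fixes, $x$ and every element of $\operatorname{past}(x)$.*

PROOF. In an ordered triple of distinct symbols, call a position *active* if it holds a node $u$ whose past contains the other two entries. At most one position is active. A *reduction* replaces this $u$ by $\operatorname{model}(u)$.

After a reduction, no other position is active. Indeed, any other node $v$ of the triple has $\operatorname{past}(v)\subseteq\operatorname{past}(u)$, whereas $\operatorname{model}(u)\notin\operatorname{past}(u)$. Reductions terminate, because $\operatorname{model}(u)$ is earlier than $u$. Thus every triple has a unique *normal form*, reached by reductions in a single position.

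If $\psi_u$ is defined on a triple, it either fixes the triple or reduces it. Since $\psi$ is defined on three points, it is a composition of maps $\psi_u^{\pm1}$. All the triples through which these factors carry $(x,y,z)$ therefore have the same normal form.

The first position of $(x,y,z)$ is not active, so this normal form is $(x,y',z')$ for some $y',z'$. We have $x\prec y'$ or $x\prec z'$. Indeed, if the second position of $(x,y,z)$ is not active, then $y'=y$. If it is active, then $z'=z$, and $x,z\in\operatorname{past}(y)$ are comparable, so $x\prec z$.

No triple with this normal form has its first position active. Otherwise its last reduction would lead from some $(v,y',z')$ to $(x,y',z')$. Then $y',z'\in\operatorname{past}(v)$, and hence $x\in\operatorname{past}(v)$, contradicting $x=\operatorname{model}(v)$.

Consequently every factor $\psi_u^{\pm1}$ fixes $x$. This means that $x\in\operatorname{past}(u)$, so the factor also fixes $\operatorname{past}(x)$ pointwise. ∎

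**Lemma 9** *$\mathcal L$ has VC dimension at most $4$.*

PROOF. It suffices to consider the complements $g(O_J)$. Suppose they shatter a set of five points. This set is contained in one of them, so it equals $g(T)$ for some $g\in\mathcal G_m$ and a set $T$ of five nodes. By Lemma 6(b), every nonempty subset of $T$ then has the form
$$T_{\psi,j}=\{t\in T\cap\operatorname{dom}\psi\mid\psi(t)\in O_j\},\qquad\psi\in\Psi.$$

Case 1: $T$ contains a chain of three nodes.

Let $o\prec x\prec y$ be the first three members of a longest chain in $T$, and let $z$ be another member of $T$. Then $z\not\prec x$, since otherwise $z$ would be comparable with $o$ and would extend the chain. If $x,y,z\in T_{\psi,j}$, then $\psi$ fixes $x$ and $o$ by Lemma 8. Thus $x\in O_j$, so $o\in O_j$ and $o\in T_{\psi,j}$. Hence $\{x,y,z\}$ is not of the required form.

Case 2: $T$ contains no chain of three nodes.

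Then $T$ is a union of two antichains, so it contains three pairwise incomparable nodes. The nodes in the domain of any $\psi_u^{\pm1}$ form a chain with at most one further element. So a set $T_{\psi,j}$ contains these three only if $\psi$ is the identity on $A_R$. The sets $T\cap O_j$ are nested. But two incomparable subsets of $T$ contain the three nodes.

Both cases give a contradiction. ∎

PROOF. (of Theorem 4) Only the lower bound remains. Fix a learner with budget $m$. Choose $g\in\mathcal G_m$ and $J\in\{1,\ldots,R\}$ uniformly and independently. Let $L=N-g(O_J)$, and let $\mu$ be uniform on $g(S)\subseteq L$.

The teacher keeps a history $U$, initially empty. A node $u$ is *eligible* if
$$U\subseteq\operatorname{past}(u)\quad\text{and}\quad|\operatorname{past}(u)\cap S|\le|U\cap S|+m.$$
The teacher answers a query $H$ by the first applicable step.

1. If $g(v)\in H$ for a node $v\in U$, return $g(v)$ for the earliest such $v$.
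2. If $g(u)\in H$ for an eligible $u\in O_J$, return $g(u)$ for the earliest such $u$, and replace $U$ by $\operatorname{past}(u)\cup\{u\}$.
3. Return $\min(H-L)$ if $H\not\subseteq L$, and $\#$ otherwise.

This is a teacher for $L$. Its history is determined by the last counterexample given in step 2. We prove the bound even if, after each answer, the learner is also told $U$ and $g|_U$.

The examples are the images under $g$ of $m$ uniform symbols from $S$, drawn independently of $(g,J)$. Fix these symbols, and call their set $P$. Fix also the learner's random choices. We identify two unlikely events.

*Failure of imitation.* Fix $J$, a history $W$ with $P\subseteq W\subseteq A_{J-1}$, and $a\in A_{J-1}-W$. A *record* in $W$ is a sequence of fewer than $m$ pairs $(U_i,v_i)$ with $U_i\subseteq W$ and $v_i\in W\cup\{\#\}$. It describes the histories and answers in a possible dialogue. For a fixed record, the next query $H$ is a function of $g|_W$. (Take $H=\emptyset$ if there is no next query.)

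Let $u_1,\ldots,u_K$, where $K=K_{J-1}$, be the imitators of $a$ over $W$ in generation $J$. Let $p$ be the probability that $H$ contains $g(a)$ but no $g(u_k)$. For each $k$, Lemma 6(a) applied to $\psi_{u_k}$ gives
$$\begin{aligned}p&\le\Pr[g(a)\in H\text{ and }g(u_1),\ldots,g(u_{k-1})\notin H]\\&\le\Pr[g(u_k)\in H\text{ and }g(u_1),\ldots,g(u_{k-1})\notin H]+\eta.\end{aligned}$$
The $K$ events in the last line are disjoint. Hence $p\le1/K+\eta\le2/K$.

With $n=|A_{J-1}|$, the number of choices of $W$, $a$ and the record is at most $2^n\,n\,(2^n(n+1))^m\le4^{(m+1)n}$. So, except with probability $2/R$:

(A) For all these choices, if $H$ contains $g(a)$, then it contains the image of an imitator of $a$ over $W$ in generation $J$.

*Discovery of the last generation.* Now fix $g$ instead of $J$. For each binary string $\beta$ of length less than $m$, define a *hypothetical dialogue*. Its $i$-th query is answered by $\#$ if $\beta_i=0$, and by steps 1 and 2, with $O_R$ in place of $O_J$, if $\beta_i=1$. Discard $\beta$ if this is impossible.

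Let $U$ be the history at the end of this dialogue, and $H$ the next query. Call *critical* the least $j$ with $U\subseteq A_j$, and the least $j$, if any, with $H\cap g(O_j)\ne\emptyset$. There are fewer than $2^{m+1}$ critical numbers, and they do not depend on $J$. So, except with probability $2^{m+1}/R$:

(B) $J$ is not critical.

Assume (A) and (B). We show by induction that the actual dialogue before each query is hypothetical. Suppose this holds before the query $H$, and let $U$ be the current history. Then $U\subseteq A_J$, and so $U\subseteq A_{J-1}$ by (B). Thus $W=U\cup P$ is a history contained in $A_{J-1}$, and the dialogue so far has a record in $W$. We claim:

(C) If step 1 does not apply and $H$ meets $g(A_J-W)$, then step 2 applies and $|H|\ge2$.

First, $g(a)\in H$ for some $a\in A_{J-1}-W$. This is clear if $H$ meets $g(S-W)$. Otherwise $H$ meets $g(O_J)$, and hence $g(O_{J-1})$ by (B). The corresponding node is outside $U$, since step 1 does not apply. Now (A) gives an imitator $u\in O_J$ of $a$ over $W$ with $g(u)\in H$. It is eligible and differs from $a$. This proves (C).

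By (C), step 3 can only return $\#$. Also, $O_J$ is an initial segment of $O_R$ in the order of creation, so step 2 picks the same node as it would with $O_R$. This completes the induction.

Finally, if $H$ is answered by $\#$, then (C) gives $H\cap g(S)\subseteq g(W\cap S)$. Fewer than $m$ queries precede $H$, so $|W\cap S|\le m^2$ and $\mu(H)\le1/m$.

Together, (A) and (B) fail with probability at most $(2+2^{m+1})/R\le1/m$. By averaging, there is a fixed pair $(g,J)$ for which they fail with probability at most $1/m$ over the examples and the learner's random choices. This pair gives the required $L$, $\mu$ and teacher. ∎

The other queries of [Ang88] do not help.

**Corollary 10** *Corollary 5 remains true if the learner may also ask membership, equivalence, superset, disjointness and exhaustiveness queries, with counterexamples.*

PROOF. Membership and exhaustiveness queries are subset queries for a singleton and for a complement. An equivalence query can be answered by a subset query followed, if necessary, by a superset query. Superset and disjointness queries ask for an element of $Q\cap L$ for a given set $Q$. Let the teacher return the least such element, if there is one.

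A learner that is told $U$ and $g|_U$ can simulate this answer. If $Q\subseteq g(U-S)$, there is no such element. Otherwise, it asks the subset query $\{y\}$, where $y=\min(Q-g(U-S))$. Under (A) and (B), this query is answered by $\#$, by (C). So $y=\min(Q\cap L)$, and the history is unchanged. The simulation at most doubles the budget, and the preceding proof applies. ∎

## 4 Relationship Between Least and Arbitrary Counterexamples

The teacher in Theorem 4 stores one counterexample, but this may be a very large number. We now show that a bounded number of bits would not be enough.

**Definition 11** A *rule* for $L$ is a teacher whose answer depends only on the current query. A teacher has *$B$ bits of memory* if there is a list of at most $2^B$ rules, fixed before the examples are drawn, such that each query is answered by one of them.

The rule used for a query may be selected in any way. The teacher that returns least counterexamples has $B=0$.

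**Theorem 12** *Let $\mathcal C$ have VC dimension at most $d$ and dual dimension at most $d^*$, where $d,d^*\ge1$. For all $B\in N$ and $\varepsilon,\delta\in(0,1)$, some learner $(\varepsilon,\delta)$-learns every $L\in\mathcal C$ from every teacher with $B$ bits of memory. It asks at most $480d^2$ queries, and reads a number of examples polynomial in $d$, $d^*$, $B$, $1/\varepsilon$ and $\log(1/\delta)$.*

We measure progress by the number of patterns that the remaining languages leave on random examples, much as in [GHMS23, YB26]. A single counterexample may appear to make progress only because it is tailored to the sample. The learner therefore asks several queries built from independent samples before it uses any of the answers. Dual dimension enters as in [MY16]. The search for simple sets between a sample and the target is suggested by the honest definitions of [CS13].

We may assume $\varepsilon\le1/16$. Put
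$$k=\lceil\varepsilon^{-6}\rceil,\qquad M=dk,\qquad\Lambda=d\ln(ek),\qquad K=32d.$$
Then $\Lambda\le7d\ln(1/\varepsilon)$. Also $3\Lambda/M\le\varepsilon^3/8$, since $24\ln(ek)\le\sqrt k$ for $k\ge2^{24}$.

Suppose $V\subseteq\mathcal C$ contains the target. A *random cell* of $V$ is obtained as follows. Pick $r,s\in\{0,\ldots,M-1\}$ uniformly and independently. Let $P$ and $T$ be the sets formed by $r$ and $s$ new examples. Pick $F$ uniformly from
$$\mathcal F=\{L'\cap T\mid L'\in V,\ P\subseteq L'\}.$$
The cell is the nonempty class $W=\{L'\in V\mid P\subseteq L',\ L'\cap T=F\}$. Its *core* is the intersection of its members. Let $\Phi(V)=\mathbb E\ln|\mathcal F|$. By Proposition 1(a), $0\le\Phi(V)\le\Lambda$.

The learner starts with $V=\mathcal C$ and runs at most $15d$ phases. The number $n$ is fixed below. A phase has three steps.

1. Draw $K$ independent batches, each of $n$ independent random cells of $V$.
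2. For $i=1,\ldots,K$, ask the query $H_i$ consisting of the numbers that lie outside at most $\varepsilon n$ of the cores in batch $i$. Stop if the answer is $\#$. Otherwise call the answer $b_i$.
3. Replace $V$ by $V'=\{L'\in V\mid b_1,\ldots,b_K\notin L'\}$.

Between phases, the learner needs to store only the counterexamples. In the next two lemmas, we condition on everything before the current phase.

**Lemma 13** *For each $i$, $\mu(H_i)\ge1-\varepsilon$ except with probability $e^{-\varepsilon n/12}$.*

PROOF. Let $\varphi(r,s)\in[0,\Lambda]$ be the expectation of $\ln|\mathcal F|$ for fixed $r,s\le M$. Given $P$, $T$ and a further example $x$, let $\alpha$ be the fraction of $F\in\mathcal F$ whose cell has no member containing $x$. Let $\gamma$ be the fraction whose cell has members both with and without $x$.

Adding $x$ to $P$ multiplies $|\mathcal F|$ by $1-\alpha$, and adding $x$ to $T$ multiplies it by $1+\gamma$. Therefore
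$$\mathbb E\alpha\le\varphi(r,s)-\varphi(r+1,s),\qquad\mathbb E\gamma\le2\big(\varphi(r,s+1)-\varphi(r,s)\big).$$
Averaged over $r$ and $s$, these differences telescope. So $x$ is outside the core of a random cell with probability at most $3\Lambda/M\le\varepsilon^3/8$.

Call a cell *bad* if its core misses measure greater than $\varepsilon^2/2$. By Markov's inequality, this has probability at most $\varepsilon/4$. By the Chernoff bound, batch $i$ has at most $\varepsilon n/2$ bad cells, except with probability $e^{-\varepsilon n/12}$. Each point outside $H_i$ is then missed by more than $\varepsilon n/2$ of the other cores. Hence $\mu(N-H_i)\cdot\varepsilon n/2\le n\varepsilon^2/2$. ∎

**Lemma 14** *Except with probability $4K(2^B+1)^K(2n+1)^{d^*}e^{-\varepsilon n/8}$, either the learner stops in this phase or $\Phi(V')\le\Phi(V)-\frac12\ln(1/\varepsilon)$.*

PROOF. For every finite set $Y$ and cell $W$, fix a member $L_{Y,W}\in W$ disjoint from $Y$, if one exists. Let $E_{Y,y}$ be the set of cells $W$ for which $L_{Y,W}$ exists and omits $y$. For fixed $Y$, these events have at most $(2n+1)^{d^*}$ traces on $2n$ cells. Call a batch *faithful for $Y$* if every $E_{Y,y}$ of probability greater than $2\varepsilon$ contains more than $\varepsilon n$ of its cells.

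Take $I\subseteq\{1,\ldots,K\}$ and assign one of the teacher's rules to each index in $I$. There are at most $(2^B+1)^K$ such choices. The set $Y$ of counterexamples that the assigned rules give to the queries $H_i$, $i\in I$, is independent of the batches outside $I$. By Proposition 1(c), except with the stated probability, all batches outside $I$ are faithful for $Y$, for every choice. Assume this, and suppose all $K$ queries are refuted.

There are at most $(32e)^d<2^{8d}$ sets of the form $\{i\mid b_i\in L'\}$ with $L'\in\mathcal C$. A random set of $K/2$ indices misses a given set of more than $K/4$ indices with probability at most $2^{-8d}$. Hence there is an $I$ of size $K/2$ with the following property: every language of $\mathcal C$ disjoint from $Y=\{b_i\mid i\in I\}$ omits $b_i$ for at least half of the indices $i\notin I$.

Let $p$ be the probability that a new random cell of $V$ meets $V'$. For each such cell $W$, the language $L_{Y,W}$ exists. By averaging, $E_{Y,b_i}$ has probability at least $p/2$ for some $i\notin I$. On the other hand, $b_i$ lies outside the core of every cell in $E_{Y,b_i}$. Since $b_i\in H_i$, this event contains at most $\varepsilon n$ cells of batch $i$. Faithfulness gives $p\le4\varepsilon$.

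Define $\mathcal F'$ like $\mathcal F$, with $V'$ in place of $V$. By Jensen's inequality,
$$\Phi(V')-\Phi(V)=\mathbb E\ln\frac{|\mathcal F'|}{|\mathcal F|}\le\ln p\le\ln(4\varepsilon)\le-\tfrac12\ln(1/\varepsilon).$$
∎

PROOF. (of Theorem 12) For a suitable
$$n=O\Big(\frac{d^*\log(d^*/\varepsilon)+d(B+1)+\log(1/\delta)}{\varepsilon}\Big),$$
the exceptional probabilities in Lemmas 13 and 14, summed over all queries and phases, total at most $\delta$. Outside these events, $15d$ complete phases would lower $\Phi$ by more than $\Lambda$, which is impossible. So some query is answered by $\#$, and it has measure at least $1-\varepsilon$. The learner asks at most $15dK=480d^2$ queries and reads at most $30dKnM$ examples. ∎

**Corollary 15** *$\mathbf{InfPac}\subseteq\mathbf{LNCPac}$, and $\mathbf{NCPac}$ is a proper subset of $\mathbf{LNCPac}$.*

PROOF. Combine Theorem 12 for $B=0$ with Proposition 1(b) and Corollary 5. ∎

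The learner of Theorem 12 is a randomized algorithm with recursive conjectures whenever one can decide if a finite labelled sample is consistent with the class. This is so for the family $\mathcal L$ of Theorem 4. The separation therefore also holds for algorithmic learners.

## 5 Conclusion

When only convergence in the limit is required, it does not matter whether counterexamples are least or arbitrary [JK07]. We have shown that, under a fixed budget, this choice can decide whether learning is possible. Least counterexamples suffice for every class of finite VC dimension. A teacher who remembers one earlier answer can prevent any useful generalization on a class of dimension at most 4.

The hard languages omit very large numbers, and some growth of this kind is unavoidable. On a domain of $2^B$ elements, every teacher has $B$ bits of memory, with one rule for each preferred answer, so Theorem 12 applies. We have not determined how the optimal budget grows with the domain, or the least VC dimension for which Theorem 4 holds. A combinatorial characterization of $\mathbf{NCPac}$ also remains open.
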